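# Return Distribution Matching without an Exact Cumulative Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk-sensitive imitation learning when the imitator cannot keep an exact count of its rewards. Policies that match an expert's return distribution act on the reward accumulated so far. We ask what is lost if this quantity is available only through a *meter* that reports it with error $\theta$, for instance after rounding, noise or tampering. Trusting the meter can cost a constant fraction of the horizon $H$, and ignoring it can cost order $\sqrt H$. We show that if the law of the meter is known, and $\theta$ is at least the size of the noise in one reward, then every expert's return distribution can be matched to Wasserstein error $O(\theta)$. This rate is optimal, and the constant depends on neither the horizon, the environment nor the meter. If only the error bound of the meter is known, the optimal error jumps to $\Theta(\sqrt H)$, already for $\theta=1$. Optimization has no such jump: for each Lipschitz utility, a single policy loses $O(\theta)$ against every adversarial meter.

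## 1 Introduction

Risk-sensitive imitation learning (IL) aims to reproduce how an expert trades gains against risk. Lazzati & Metelli (2025) formalize this goal as *return distribution matching* (RDM): the returns of the imitator and of the expert should be close in Wasserstein distance. They show that Markovian policies are insufficient, whereas policies that also read the cumulative reward can match any expert exactly. Their algorithms, RS-BC and RS-KT, output policies of the second kind.

Such a policy must know its running total. An agent may instead see only a rounded balance, a late statement or a noisy gauge. The discretization argument of Lazzati & Metelli handles one form of inaccuracy, in which the reading is the exact cumulative sum of a nearby reward.

This argument does not extend to other readings, for two reasons: (i) a rounded or noisy total does not turn the state into a Markovian augmented state, and (ii) a small error in one reading can change an action, and with it the rest of the episode. General approximation bounds for partially observed control accordingly pay an error at every stage (Subramanian et al., 2022; Pariente & Indelman, 2026). We ask whether this accumulation is real:

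*If an agent always knows its cumulative reward to within $\theta$, can it match any return distribution to within $O(\theta)$?*

**Contributions.** We answer this question as follows.

- We formulate RDM with a meter, show that trusting the meter fails, and prove that error $\Omega(\theta)$ is unavoidable (Section 3).
- For any known meter, we achieve error $O(\theta)$ with no dependence on the horizon. The imitator runs the expert on *surrogate rewards*, which have exactly the right law and whose sum tracks the true one (Section 4).
- For an unknown meter, we show that in the worst case no imitator improves on ignoring it by more than a constant factor. Utility maximization still loses only $O(\theta)$ (Section 5).

For rewards in $[0,1]$, readings within $\theta$ of the truth and $1\le\theta\le\sqrt{H/2}$, the worst-case losses are:

| | Known meter | Unknown meter |
|---|---|---|
| Matching the return distribution | $\Theta(\theta)$ | $\Theta(\sqrt H)$ |
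| Maximizing a 1-Lipschitz utility | $\Theta(\theta)$ | $\Theta(\theta)$ |

Appendix A credits related work and the ideas we borrow. Appendices B–D contain the proofs.

## 2 Preliminaries

**Notation.** We write $\langle x\rangle=1+|x|$, so that $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$. The Fourier transform of a measure or density $\mu$ is $\widehat\mu(k)=\int e^{ikx}\mu(dx)$, and the *spectrum* of $\mu$ is the support of $\widehat\mu$. The Wasserstein distance $\mathcal W(\eta,\eta')$ is the supremum of $\int f\,d(\eta-\eta')$ over 1-Lipschitz $f$. We let $\mathrm{CVaR}_\alpha(\eta)=\frac1\alpha\int_0^\alpha F_\eta^{-1}(u)\,du$.

**Markov decision processes (MDPs).** An MDP has finite state and action spaces, a horizon $H$, an initial state and a transition model $p$. Rewards are random, since otherwise the states and actions would determine the total. Given the past and $(s_h,a_h,s_{h+1})$, the reward $r_h$ has a finitely supported law $\nu_h=\nu_h(\cdot\mid s_h,a_h,s_{h+1})$ on $[0,1]$, with mean $\bar r_h$ and variance $v_h$. We let $\beta\in(0,1]$ be a sure bound on $|r_h-\bar r_h|$. The cumulative reward is $G_h=\sum_{i<h}r_i$, and the return is $G=G_{H+1}$.

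**Return distribution matching.** The class $\Pi^{\rm NM}$ contains all randomized policies that act on the history $\omega_h=(s_1,a_1,r_1,\dots,s_h)$. A policy $\pi$ induces a trajectory law $\mathbb P^\pi$ and a return distribution $\eta^\pi$. Given an expert $\pi^E\in\Pi^{\rm NM}$, RDM asks for a policy with small $\mathcal W(\eta^\pi,\eta^{\pi^E})$.

## 3 Return Distribution Matching with a Meter

A *meter* $\mathfrak m$ produces a real reading $Y_h$ at each stage, before the action. The reading is drawn from an arbitrary kernel given the *full history* $\mathcal F_h$, which consists of $\omega_h$ and the earlier readings.

A *metered policy* never sees rewards. It acts on private randomness and on the *observed history* $\mathcal O_h=(s_1,Y_1,a_1,\dots,s_h,Y_h)$. We denote its return distribution by $\eta^\pi_{\mathfrak m}$.

The meter is *$\theta$-accurate* if, at each stage $h$, one of the following holds almost surely under every metered policy:
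$$
\mathbb E\big[e^{|Y_h-G_h|/\theta}\mid\mathcal F_h\big]\le e
\qquad\text{or}\qquad
\mathbb E\big[e^{|Y_h-G_h|/\theta}\mid\mathcal O_h\big]\le e. \tag{1}
$$
The first condition describes a good sensor, and the second a good estimator. The errors may be biased, dependent and influenced by the actions. The definition covers, for example:

- every meter with $|Y_h-G_h|\le\theta$ surely, such as a rounded total; we call this class $\mathfrak M_\theta$;
- the true total plus fresh Laplace noise of scale $\theta/2$;
- the total with its last $d$ rewards replaced by their means, with $\theta=\sqrt d$ by Hoeffding's lemma.

There are two obvious ways to deal with a meter: trust it or ignore it.

**Proposition 1.** *(i) For every $H\ge3$, there are an MDP, a meter in $\mathfrak M_1$ and an expert acting on $(h,s_h,G_h)$ such that running the expert on $(h,s_h,Y_h)$ gives RDM error at least $H/8$.*

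*(ii) For every MDP and expert, some metered policy that ignores the readings has RDM error at most $\sqrt{H/2}$.*

Theorem 2 will show that the order $\sqrt H$ in (ii) is tight. The next result limits what any use of the meter can achieve.

**Proposition 2.** *Let $\theta\ge1$ and $H\ge2\theta^2$. There are an MDP, a meter $\mathfrak m\in\mathfrak M_\theta$ and an expert with a constant return $n$ such that every metered policy satisfies*
$$\mathcal W(\eta^\pi_{\mathfrak m},\eta^{\pi^E})=\mathbb E|G-n|\ge\theta/14 .$$

The same lower bound therefore applies to maximizing the utility $-|G-n|$.

## 4 Known-Meter Setting

In this section, the reward laws and the meter are known. The imitator generates surrogate rewards $r'_h$, with running total $G'_h$, and runs the expert on the *surrogate history* $\omega'_h=(s_1,a_1,r'_1,\dots,s_h)$.

The surrogate rewards need to have the right law only given the surrogate history. The imitator can therefore bias them upward when $G'_h$ lags and downward when it leads, provided that these biases cancel from the expert's point of view. To keep both cases possible, it draws a secret offset $\xi$ and works with the *mismatch*
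$$D_h=\xi+G_h-G'_h .$$
Ideally, the law of $D_h$ given $\omega'_h$ would never change. An inaccurate meter gives no control over the fine structure of this law, so we preserve only its low frequencies. Section 4.1 develops the tools for this, and Section 4.2 gives the algorithm.

### 4.1 A Class of Laws for the Mismatch

Fix an even integer $m\ge4$, and let $C$ denote constants that depend only on $m$. Consider the probability densities
$$
\kappa_m(x)\propto\Big(\frac{\sin x}{x}\Big)^m+\Big(\frac{\cos x}{x+\pi/2}\Big)^m,
\qquad \psi(x)=\frac1\sigma\,\kappa_m\Big(\frac x\sigma\Big).
$$
The density $\kappa_m$ has spectrum in $[-m,m]$, and it satisfies $\kappa_m\asymp\langle x\rangle^{-m}$ and $|\kappa_m'|\le C\kappa_m$. We always take $\sigma\ge1$ large enough that $|\psi'|\le\psi$. Uniformly in $\sigma$, we have
$$
\psi(x+u)\le C\langle u\rangle^m\psi(x),\qquad
\psi(-c)\,\psi(x)\le C\,\psi(0)\,\psi(x-c). \tag{2}
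$$
For $c\in\mathbb R$ and real $g\in C^1(\mathbb R)$, let
$$\|g\|_c=\sup_x\frac{\max\{|g(x)|,|g'(x)|\}}{\psi(x-c)} .$$
These norms are equivalent to one another and define one Banach space $\mathcal B$.

The following definitions involve constants $\varepsilon_0,\delta_0\in(0,1]$ and $V\ge1$, chosen at the end of this subsection.

- We write $\mu\equiv\mu'$ if $\widehat\mu=\widehat{\mu'}$ on $[-2,2]$.
- A probability law $\rho$ is *balanced* if $\rho\equiv\psi$ and
$$\Big|\int\varphi\,d\rho-\int\varphi\,\psi\Big|\le\varepsilon_0\,\psi(x) \tag{3}$$
for every $x$ and every Lipschitz $\varphi$ with $|\varphi(u)|,|\varphi'(u)|\le\langle u-x\rangle^{-m-2}$ almost everywhere.
- A *batch law* is the law $\Lambda$ of a finite sum of independent centered variables, each at most $\delta_0$ in absolute value, with total variance at most $V+\delta_0^2$. It is *full* if its variance is at least $V$.

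Suppose that over some stages the surrogate rewards exceed their means by a total of $c$, while the true reward noise has law $\Lambda$. The final mismatch has density $\psi$ if the initial one has conditional density $T_{c,\Lambda}$, defined by
$$\widehat T_{c,\Lambda}(k)=\widehat\psi(k)\,e^{ikc}/\widehat\Lambda(k) \tag{4}$$
on the spectrum of $\psi$, and by zero elsewhere. The first lemma shows that this target is close to a translate of $\psi$.

**Lemma 1 (Deconvolution).** *For each $V$ there is $\sigma_0(V)$ such that, if $\sigma\ge\sigma_0(V)$, then for every batch law $\Lambda$ and every $c$ the function $T_{c,\Lambda}$ is well defined, real, and satisfies $\|T_{c,\Lambda}-\psi(\cdot-c)\|_c\le1/4$.*

The second lemma shows that a balanced variable can be reweighted to have exactly the low frequencies of such a target, using only an inaccurate reading of it.

**Lemma 2 (Reweighting).** *There is $\varepsilon_1\in(0,1]$, depending only on $m$, such that the following holds when $\varepsilon_0,\delta_0\le\varepsilon_1$. Let $X$ have a balanced law. Suppose that $X$ or $U$ is measurable with respect to a $\sigma$-field $\mathcal H$, and that $\mathbb E[e^{|U-X|/\delta_0}\mid\mathcal H]\le e$. Then there is a linear map $\mathcal L$ from $\mathcal B$ to bounded continuous functions, determined by the law of $(X,U)$, such that:*

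*(a) $\mathcal L[\psi]=1$;*

*(b) $\mathbb E\big[\mathcal L[T](U)\,e^{ikX}\big]=\widehat T(k)$ for all $T\in\mathcal B$ and $|k|\le2$;*

*(c) $\mathcal L[T]>0$ whenever $\|T-\psi(\cdot-c)\|_c\le1/4$ for some $c$.*

Reweighting may damage the fine structure of the law. The third lemma shows that the reward noise repairs this damage, however large it is.

**Lemma 3 (Regeneration).** *For each $\varepsilon_0$ there are $V$ and $\delta_1>0$ such that the following holds when $\delta_0\le\delta_1$ and $\sigma\ge\sigma_0(V)$. Let $N$ have a full batch law $\Lambda$, and let $X$ be independent of $N$ with $\mathrm{Law}(X)\equiv T_{c,\Lambda}$. Then the law of $X+N-c$ is balanced.*

We now set $\varepsilon_0=\varepsilon_1$, take $V$ and $\delta_1$ from Lemma 3, and let $\delta_0=\min\{\varepsilon_1,\delta_1\}$ and $\sigma=\sigma_0(V)$. These constants depend only on $m$.

### 4.2 Imitation with Surrogate Rewards

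Let the meter be $\theta$-accurate with $\theta\ge\beta$. We change the unit of reward by the factor $\delta_0/\theta$. In the new unit, the meter is $\delta_0$-accurate and $|r_h-\bar r_h|\le\delta_0$.

Stages are grouped into *batches*. The first starts at stage 1. If a batch starts at $t$, the next starts at the first $h$ with $\sum_{i=t}^{h-1}v_i\ge V$. The batches are thus determined by the states and actions.

> **Algorithm 1: Surrogate rewards**
>
> **Input:** policy $\pi^E$, reward laws $\nu$, meter $\mathfrak m$.
>
> 1. Draw $\xi\sim\psi$. Repeat Lines 2–5 for $h=1,\dots,H$.
> 2. If $h$ starts a batch, set $U\leftarrow\xi+Y_h-G'_h$ and $c\leftarrow0$, and let $\Lambda$ be the point mass at $0$. Let $\mathcal L$ be the map of Lemma 2 for the law of $(D_h,U)$ given $\omega'_h$.
> 3. Play $a_h\sim\pi^E(\cdot\mid\omega'_h)$ and observe $s_{h+1}$. Let $\Lambda^+$ be the convolution of $\Lambda$ with the centered version of $\nu_h$.
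> 4. Set $r'_h=z$ with probability $\displaystyle \nu_h(z)\,\frac{\mathcal L[T_{c+z-\bar r_h,\Lambda^+}](U)}{\mathcal L[T_{c,\Lambda}](U)}$.
> 5. Update $c\leftarrow c+r'_h-\bar r_h$ and $\Lambda\leftarrow\Lambda^+$.

The conditional law in Line 2 is determined by the earlier stages of the algorithm. It does not depend on $\pi^E$ or $p$, whose factors are constant given $\omega'_h$. The algorithm therefore uses the expert as a black box and needs no transition model.

**Theorem 1.** *For every $q\ge1$ there is a constant $C_q$ with the following property. Consider any MDP, any expert $\pi^E\in\Pi^{\rm NM}$, and any $\theta$-accurate meter $\mathfrak m$ with $\theta\ge\beta$. Let $m$ be the least even integer that is at least $q+2$. Then Algorithm 1 defines a metered policy $\widehat\pi$ such that:*

*(i) the surrogate trajectory $\omega'_{H+1}$ has exactly the law $\mathbb P^{\pi^E}$;*

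*(ii) $\big(\mathbb E|G_h-G'_h|^q\big)^{1/q}\le C_q\theta$ for every $h\le H+1$.*

*In particular, for every $\alpha\in(0,1)$,*
$$
\mathcal W\big(\eta^{\widehat\pi}_{\mathfrak m},\eta^{\pi^E}\big)\le C_q\theta,
\qquad
\big|\mathrm{CVaR}_\alpha(\eta^{\widehat\pi}_{\mathfrak m})-\mathrm{CVaR}_\alpha(\eta^{\pi^E})\big|\le C_q\,\theta\,\alpha^{-1/q}.
$$

In words, the error of the imitator is a constant multiple of the error of a single reading. Proposition 2 shows that this rate is optimal. By (i), the states and actions also have exactly the expert's joint law. For a meter with $\theta<\beta$, the bounds hold with $\beta$ in place of $\theta$.

Algorithm 1 can equally be applied to a learned policy. For instance, the sample complexity of RS-KT is unaffected by the meter.

**Corollary 1.** *In the setting of Theorem 1, suppose that $p$ is known and that $\pi^E$ is observed only through $2H^2\epsilon^{-2}\ln(2/\delta)$ or more independent returns. Choose $\pi\in\Pi^{\rm NM}$ whose return distribution is closest to the empirical one, and apply Algorithm 1 to it with $q=1$. With probability at least $1-\delta$, the RDM error is at most $\epsilon+C_1\theta$.*

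## 5 Unknown-Meter Setting

We now assume only that the meter belongs to $\mathfrak M_\theta$, and we ask for one policy that works for the whole class. The meter may be an adversary that knows the policy and sees every reward and action, but not the private randomness.

**Theorem 2.** *For every $H\ge3$, there are an MDP with two states and two actions, an expert $\pi^E$, and two meters $\mathfrak m_1,\mathfrak m_2\in\mathfrak M_1$ such that every metered policy satisfies*
$$\max_{j\in\{1,2\}}\mathcal W\big(\eta^\pi_{\mathfrak m_j},\eta^{\pi^E}\big)\ge\sqrt H/17 .$$

Together with Proposition 1(ii), this gives the rate $\Theta(\sqrt H)$. In the proof, one meter is exact and the other misreports at most one reward per episode. Uncertainty between these two is enough to make the readings useless, up to a constant factor.

The picture changes if the risk attitude is given by a utility.

**Theorem 3.** *For every MDP, every $\theta\ge\beta$ and every 1-Lipschitz $u$, there is one metered policy $\widehat\pi$ such that*
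$$\inf_{\mathfrak m\in\mathfrak M_\theta}\mathbb E^{\widehat\pi}_{\mathfrak m}[u(G)]\ \ge\ \max_{\pi\in\Pi^{\rm NM}}\mathbb E^\pi[u(G)]-2C_1\theta .$$

No concavity or monotonicity is required. Since $\mathrm{CVaR}_\alpha=\max_b\mathbb E[b-(b-G)_+/\alpha]$ (Rockafellar & Uryasev, 2000), an adversarial meter also costs at most $2C_1\theta/\alpha$ in optimal CVaR.

The two theorems differ because expected utility is linear in a mixture of meters, so the minimax theorem reduces an unknown meter to a known one. In RDM, the adversary also chooses the test function, and can choose a different one for each meter.

## 6 Conclusion

Matching a return distribution does not require an exact cumulative reward. Any estimate with a known law suffices, and its error does not compound over the horizon. Knowing this law is necessary for imitation, but not for optimization.

**Limitations and future directions.** The results concern what is achievable. The constants are not explicit, and we do not claim that the conditional laws in Algorithm 1 can be computed efficiently. For meters much finer than the noise in one reward, we prove error $O(\beta)$ and do not know whether $O(\theta)$ holds. Lemma 3 also uses that rewards are scalar, so matching several rewards at once remains open.

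## A Additional Related Work

**Risk-sensitive control.** Adding the cumulative reward to the state is a standard device (Bäuerle & Rieder, 2014; Bastani et al., 2022). When the cumulative reward is hidden, Bäuerle & Rieder (2017) reduce the problem to an MDP over beliefs. That reduction characterizes the optimum, whereas we bound its distance from the fully observed optimum.

**Inaccurate observations.** The loss from imitating a better-informed expert is known as the imitation gap (Weihs et al., 2021). Bounds for approximate information states (Subramanian et al., 2022), adversarial observations (Zhang et al., 2020) and simplified risk-averse models (Pariente & Indelman, 2026) apply to more general hidden states, but they sum one-step errors. So do the smoothing arguments for sampled controls (Krylov, 1999; Jakobsen et al., 2019). We avoid this sum by using that the hidden quantity is additive and does not affect the dynamics.

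**Estimators with a prescribed law.** Offline, posterior sampling produces an estimate with the law of the signal at twice the minimal squared error (Blau & Michaeli, 2018). Freirich et al. (2023) study the causal version in linear Gaussian models, where the cost can be larger. This is the closest predecessor of Theorem 1 that we know of. Our result allows controlled non-Gaussian increments and arbitrary sensors satisfying Eq. (1).

**Techniques.** Steering a process while preserving its law in its own filtration comes from models of insider trading (Kyle, 1985; Back & Pedersen, 1998; Campi et al., 2011), where the insider observes its signal exactly. Keeping a conditional law invariant is the idea behind Rogers & Pitman (1981). Eq. (4) combines Wald's exponential martingale with deconvolution by a band-limited kernel (Stefanski & Carroll, 1990). The series in Lemma 2 is modeled on reconstruction from irregular samples (Feichtinger & Gröchenig, 1992).

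## B Proofs for Section 3

If $S$ is a sum of $n$ independent fair bits and $N=S-n/2$, the sharp Khinchin inequality (Szarek, 1976) gives
$$\mathbb E|N|\ge\sqrt{n/8}. \tag{5}$$

We use the following *bonus MDP* twice. Let $n=\lfloor(H-1)/2\rfloor\ge H/4$. The first $n$ rewards are independent fair bits with sum $S$, whatever the actions. At stage $n+1$, the agent chooses $B\in\{0,1\}$ and moves to state $B$. It stays there and receives $B$ at each of the next $n$ stages. All other rewards are zero, so $G=S+nB$.

**Proof of Proposition 1.** (i) In the bonus MDP, let the expert choose $B=1$ exactly when $S$ is even, which has probability $1/2$. Let the meter round $G_h$ down to an even integer. When run on the readings, the expert always chooses $B=1$. The mean return changes by $n/2\ge H/8$, and this lower bounds $\mathcal W$.

(ii) Run the expert on surrogate rewards drawn afresh from $\nu_h$. Then $G'_{H+1}\sim\eta^{\pi^E}$. The terms $r_h-r'_h$ are martingale differences with conditional variance $2v_h\le1/2$, so $\mathbb E(G-G'_{H+1})^2\le H/2$. ∎

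**Proof of Proposition 2.** Let $n=\lfloor\theta^2\rfloor\ge\theta^2/2$. There is one state, and the actions are $0$ and $1$. The first $n$ rewards are fair bits with sum $S=n/2+N$. The next $n$ rewards equal the action, and the rest are zero. In the second phase, the expert plays $1$ exactly $n-S$ times, so its return is $n$.

Let $N_h=\sum_{i<h}(r_i-\bar r_i)$. The meter reports $G_h-N_h$ plus the multiple of $2\theta$ nearest to $N_h$, so it belongs to $\mathfrak M_\theta$. By Kolmogorov's inequality, the event $\mathcal E=\{\max_h|N_h|<\theta\}$ has probability at least $1-n/(4\theta^2)\ge3/4$.

Fix the private randomness of the policy. On $\mathcal E$, the readings depend only on the stage and the actions, so $G-n=N+b$ for a constant $b$. Therefore
$$
\mathbb E|G-n|\ge\mathbb E\big[|N+b|\mathbf 1_{\mathcal E}\big]
\overset{(a)}\ge\mathbb E\big[|N|\mathbf 1_{\mathcal E}\big]
\overset{(b)}\ge\sqrt{\frac n8}-\frac{\sqrt n}4\ge\frac\theta{14}.
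$$
Step (a) holds because flipping all bits preserves $\mathcal E$ and negates $N$. Step (b) uses Eq. (5) and the Cauchy–Schwarz inequality on the complement of $\mathcal E$. Averaging over the private randomness gives the claim. ∎

## C Proofs for Section 4

Let $M=m+2$. By Eq. (2),
$$\int\langle u-x\rangle^{-M}\psi(u)\,du\le C\psi(x). \tag{6}$$
Fix a real even Schwartz function $\chi$ with spectrum in $[-4,4]$ and $\widehat\chi=1$ on $[-2,2]$. The constants $C$ do not depend on $\sigma,V,\varepsilon_0,\delta_0$ or $c$.

### C.1 Proofs of the Lemmas

**Proof of Lemma 1.** By translation, assume $c=0$. Let $N\sim\Lambda$. Since $e^y\le1+y+y^2$ for $|y|\le1$, independence gives
$$\mathbb E\,e^{\pm N}\le e^{V+1}. \tag{7}$$
Each moment of $N$ is thus bounded in terms of $V$. It follows that, on $[-4m,4m]$, the function $k\mapsto\widehat\Lambda(k/\sigma)-1$ and its first $M$ derivatives are at most $C_V/\sigma$ in modulus, where $C_V$ depends only on $m$ and $V$.

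For large $\sigma$, we can therefore define a real function $f$ by
$$\widehat f(k)=\widehat\chi(k/m)\Big(\frac1{\widehat\Lambda(k/\sigma)}-1\Big).$$
Fourier inversion and $M$ integrations by parts give $|f(y)|\le C_V\sigma^{-1}\langle y\rangle^{-M}$. Since $\widehat\chi(k/m)=1$ on the spectrum of $\kappa_m$,
$$T_{0,\Lambda}(x)-\psi(x)=\sigma^{-1}(\kappa_m*f)(x/\sigma).$$
Both $\kappa_m(x-y)$ and $|\kappa_m'(x-y)|$ are at most $C\langle y\rangle^m\kappa_m(x)$. Hence $|\kappa_m*f|$ and $|\kappa'_m*f|$ are at most $C_V\sigma^{-1}\kappa_m$. We conclude that $\|T_{0,\Lambda}-\psi\|_0\le C_V/\sigma$, which is at most $1/4$ for large $\sigma$. ∎

**Proof of Lemma 2.** For $g\in\mathcal B$, the natural weight is the bounded function $\ell=g/\psi$. We measure its error by
$$\mathcal Kg(x)=\int g(u)\chi(x-u)\,du-\mathbb E\big[\ell(U)\chi(x-X)\big].$$
Since $\widehat\chi=1$ on $[-2,2]$,
$$\widehat{\mathcal Kg}(k)=\widehat g(k)-\mathbb E\big[\ell(U)e^{ikX}\big]\qquad\text{for }|k|\le2. \tag{8}$$

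*Step 1: $\mathcal K$ is small in all the norms at once.* Fix $c$ and $x$, assume $\|g\|_c\le1$, and put $R=\psi(x-c)/\psi(x)$. By Eq. (2) and $|\psi'|\le\psi$,
$$|\ell(u)|,\ |\ell'(u)|\le\frac{2\psi(u-c)}{\psi(u)}\le CR\,\langle u-x\rangle^{2m}. \tag{9}$$
For $j\in\{0,1\}$, let $\varphi(u)=\ell(u)\chi^{(j)}(x-u)$. Then
$$(\mathcal Kg)^{(j)}(x)=\Big(\int\varphi\psi-\mathbb E\varphi(X)\Big)+\mathbb E\big[(\ell(X)-\ell(U))\,\chi^{(j)}(x-X)\big].$$
As $\chi$ is Schwartz, $|\varphi(u)|$ and $|\varphi'(u)|$ are at most $CR\langle u-x\rangle^{-M}$. By Eq. (3), the first term is at most $CR\varepsilon_0\psi(x)$ in modulus.

For the second term, let $Z=U-X$, and let $W$ be whichever of $X$ and $U$ is $\mathcal H$-measurable. Note that $|X-W|\le|Z|$. By Eq. (9), the modulus of the second term is at most $CR$ times
$$
\begin{aligned}
\mathbb E\big[|Z|\langle Z\rangle^{2m}\langle X-x\rangle^{-M}\big]
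&\le\mathbb E\big[|Z|\langle Z\rangle^{2m+M}\langle W-x\rangle^{-M}\big]\\
&\overset{(a)}\le C\delta_0\,\mathbb E\langle W-x\rangle^{-M}
\overset{(b)}\le C\delta_0\,\mathbb E\langle X-x\rangle^{-M}
\overset{(c)}\le C\delta_0\,\psi(x).
\end{aligned}
$$
In (a), we condition on $\mathcal H$ and use $|Z|\langle Z\rangle^{2m+M}\le C\delta_0e^{|Z|/\delta_0}$. For (b), Markov's inequality gives $\mathbb P(|Z|\le2\mid\mathcal H)\ge1/2$, so
$$\mathbb E[\langle X-x\rangle^{-M}\mid\mathcal H]\ge\tfrac12\,3^{-M}\langle W-x\rangle^{-M}.$$
In (c), we apply Eq. (3) to $\langle\cdot-x\rangle^{-M}/M$ and use Eq. (6).

Since $R\psi(x)=\psi(x-c)$, we have proved that
$$\|\mathcal Kg\|_c\le C(\varepsilon_0+\delta_0)\|g\|_c\qquad\text{for every }c.$$

*Step 2: removing the error.* Let $\mathcal Pg=g-\frac{g(0)}{\psi(0)}\psi$. We have $|g(0)|\le\|g\|_c\,\psi(-c)$, so the second inequality in Eq. (2) gives $\|\mathcal Pg\|_c\le C\|g\|_c$. Choose $\varepsilon_1$ so that $\mathcal{KP}$ has operator norm at most $1/6$ in every $\|\cdot\|_c$. For $T\in\mathcal B$, define
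$$g=\sum_{n\ge0}(\mathcal{KP})^nT,\qquad\mathcal L[T]=g/\psi .$$
This map is linear and does not depend on $c$.

Property (a) holds because $\mathcal P\psi=0$.

For (b), Eq. (8) and $\mathrm{Law}(X)\equiv\psi$ give $\mathcal K\psi\equiv0$. Hence $T=g-\mathcal{KP}g\equiv g-\mathcal Kg$, which is (b) by Eq. (8).

For (c), we have $\|T\|_c\le5/4$, so $\|g-T\|_c\le\frac15\cdot\frac54=\frac14$. Thus $g\ge\frac12\psi(\cdot-c)>0$. ∎

**Proof of Lemma 3.** By translation, assume $c=0$. Write $T=T_{0,\Lambda}$ and $\mu=\mathrm{Law}(X)$. Since $T*\Lambda=\psi$, we have $\mathrm{Law}(X+N)\equiv\psi$. It remains to prove Eq. (3).

*Step 1: $\mu$ has bounded local mass.* By Fourier inversion, $\mu$ and $T$ give the same integral to every continuous integrable function with spectrum in $[-2,2]$. One such function is $u\mapsto\kappa_M((u-x)/M)$, which is comparable to $\langle u-x\rangle^{-M}$. The measure $\mu$ is positive, and $0\le T\le\frac54\psi$ by Lemma 1. So Eq. (6) yields
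$$\int\langle u-x\rangle^{-M}\big(\mu(du)+T(u)\,du\big)\le C\psi(x). \tag{10}$$

*Step 2: the noise nearly removes high frequencies.* Take $\varphi$ as in Eq. (3), and let $\Phi(u)=\mathbb E\varphi(u+N)$. Then
$$\mathbb E\varphi(X+N)-\int\varphi\psi=\int\Phi\,d\mu-\int\Phi\,T. \tag{11}$$
Let $\gamma$ be the density of $\Gamma\sim\mathcal N(0,V)$, and define $\chi_0$ by $\widehat\chi_0(k)=\widehat\chi(2k)$. The function $\Phi_0=\varphi*\gamma*\chi_0$ has spectrum in $[-2,2]$. We may therefore replace $\Phi$ by $\Phi-\Phi_0$ in Eq. (11).

Couple $N$ and $\Gamma$ so as to minimize $\mathbb E(N-\Gamma)^2$. The bounds on $\varphi'$ and $\varphi$ give, respectively,
$$|\Phi-\varphi*\gamma|(u)\le A_1\langle u-x\rangle^{-M},\qquad|\varphi*\gamma-\Phi_0|(u)\le A_2\langle u-x\rangle^{-M},$$
where
$$A_1=\mathbb E\big[|N-\Gamma|\langle N\rangle^M\langle\Gamma\rangle^M\big],\qquad A_2=\int|\gamma-\gamma*\chi_0|(y)\,\langle y\rangle^M\,dy .$$
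By Eq. (10), the quantity in Eq. (11) is at most $C(A_1+A_2)\psi(x)$ in modulus.

*Step 3: choosing the constants.* The Fourier transform of $\gamma-\gamma*\chi_0$ is $e^{-Vk^2/2}(1-\widehat\chi_0(k))$. It vanishes on $[-1,1]$, so it tends to zero in the Schwartz space as $V\to\infty$. Fix $V$ such that $CA_2\le\varepsilon_0/2$.

For this $V$, take any sequence of full batch laws with $\delta_0\to0$. Their variances tend to $V$, and by Lindeberg's theorem they converge weakly to $\mathcal N(0,V)$. Weak convergence with convergence of second moments implies $\mathbb E(N-\Gamma)^2\to0$ under the optimal coupling. By Cauchy–Schwarz and Eq. (7), $A_1\to0$. As the sequence was arbitrary, there is $\delta_1$ such that $CA_1\le\varepsilon_0/2$ for every full batch law with $\delta_0\le\delta_1$. ∎

### C.2 Proof of Theorem 1

We work in the rescaled unit. We prove by induction over batches that the algorithm is well defined and that, for every surrogate history $\omega$ of positive probability at any stage $h$,
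$$\mathbb P(\omega'_h=\omega)=\mathbb P^{\pi^E}(\omega),\qquad\mathrm{Law}(D_h\mid\omega'_h=\omega)\equiv\psi, \tag{12}$$
with a balanced conditional law whenever $h$ starts a batch. This holds at $h=1$, where $D_1=\xi\sim\psi$.

Fix a surrogate history $\omega$ at which a batch starts, say at stage $t$. Condition on $\omega'_t=\omega$ throughout, and set $X=D_t$. Note that $U-X=Y_t-G_t$.

*Line 2 is well defined.* Let $\mathcal H$ be generated by the private randomness and by whichever of $\mathcal F_t$ and $\mathcal O_t$ satisfies Eq. (1). The event $\{\omega'_t=\omega\}$ belongs to $\mathcal H$. Fixing the private randomness leaves a metered policy, so $\mathbb E[e^{|U-X|/\delta_0}\mid\mathcal H]\le e$. In the first case $X$ is $\mathcal H$-measurable, and in the second case $U$ is. The law of $X$ is balanced by the induction hypothesis, so Lemma 2 applies.

*Line 4 defines a probability law.* Each step adds at most $\delta_0^2$ to the variance, so $\Lambda$ and $\Lambda^+$ are batch laws. Lemmas 1 and 2(c) show that the numerator and denominator in Line 4 are positive. Moreover, $\widehat{\Lambda^+}(k)=\widehat\Lambda(k)\sum_z\nu_h(z)e^{ik(z-\bar r_h)}$, so Eq. (4) gives
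$$\sum_z\nu_h(z)\,T_{c+z-\bar r_h,\Lambda^+}=T_{c,\Lambda}.$$
Since $\mathcal L$ is linear, the probabilities sum to one for every value of $U$.

*The joint law within the batch.* Let $\widetilde\omega$ continue $\omega$ up to a stage $h$ no later than the start of the next batch. Let $c$ and $\Lambda$ be the values it determines. The ratios in Line 4 telescope, and the first denominator is $\mathcal L[\psi](U)=1$. The readings after $Y_t$ are not used in this batch. Hence, given $(X,U)$, the probability of observing $\widetilde\omega$ together with true rewards $z_t,\dots,z_{h-1}$ is
$$\mathbb P^{\pi^E}(\widetilde\omega\mid\omega)\cdot\mathcal L[T_{c,\Lambda}](U)\cdot\prod_{i=t}^{h-1}\nu_i(z_i\mid s_i,a_i,s_{i+1}). \tag{13}$$

By Lemma 2(b) at $k=0$, the middle factor has mean one. So $\widetilde\omega$ has conditional probability $\mathbb P^{\pi^E}(\widetilde\omega\mid\omega)$, which is the first part of Eq. (12).

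Now condition on $\widetilde\omega$. By Eq. (13) and Lemma 2(b), we have $\mathrm{Law}(X)\equiv T_{c,\Lambda}$. Eq. (13) also shows that $N=\sum_{i=t}^{h-1}(r_i-\bar r_i)$ has law $\Lambda$ and is independent of $X$. Since $D_h=X+N-c$, Eq. (4) gives the second part of Eq. (12). If $h$ starts the next batch, then $\Lambda$ is full, and Lemma 3 shows that the law of $D_h$ is balanced. This completes the induction and proves (i).

*The moment bound.* By Eq. (12), the characteristic function of $D_h$ equals $\widehat\psi$ near zero, where $\widehat\psi$ is $m-2$ times continuously differentiable. A characteristic function with a derivative of even order at zero has a finite moment of that order, given by this derivative. Hence $\mathbb E D_h^{m-2}=\mathbb E\,\xi^{m-2}\le C\sigma^{m-2}$.

Since $G_h-G'_h=D_h-\xi$ and $q\le m-2$, we obtain $(\mathbb E|G_h-G'_h|^q)^{1/q}\le C\sigma$. In the original unit, this bound is $C\sigma\theta/\delta_0$, which proves (ii).

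*The consequences.* By (i), the pair $(G,G'_{H+1})$ couples $\eta^{\widehat\pi}_{\mathfrak m}$ with $\eta^{\pi^E}$. The quantile coupling minimizes the $L^q$ distance, so the two quantile functions differ by at most $C_q\theta$ in $L^q(0,1)$. Hölder's inequality on $(0,1)$ and on $(0,\alpha)$ gives the last two claims. ∎

### C.3 Proof of Corollary 1

Let $\eta_n$ be the empirical law of the $n$ returns. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-\delta$ the distribution functions of $\eta_n$ and $\eta^{\pi^E}$ differ everywhere by at most $\sqrt{\ln(2/\delta)/(2n)}\le\epsilon/(2H)$. On this event, $\mathcal W(\eta_n,\eta^{\pi^E})\le\epsilon/2$. The expert is a candidate in the choice of $\pi$, so $\mathcal W(\eta^\pi,\eta^{\pi^E})\le\epsilon$. Applying Theorem 1 to $\pi$ gives the claim. ∎

## D Proofs for Section 5

**Proof of Theorem 2.** Use the bonus MDP of Appendix B. Write $N(x)=\sum_ix_i-n/2$ for $x\in\{0,1\}^n$. The expert chooses $B=1$ exactly when the true bits satisfy $N>0$.

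The meter $\mathfrak m_1$ is exact. The meter $\mathfrak m_2$ draws an index $I$ uniformly from $\{1,\dots,n\}$ and reports the total as if $r_I$ were $1$. Both belong to $\mathfrak M_1$. Under $\mathfrak m_1$, the reported bits are uniform. Under $\mathfrak m_2$, they equal $x$ with probability
$$\frac1n\sum_ix_i\,2^{-(n-1)}=2^{-n}\Big(1+\frac{2N(x)}n\Big).$$

Take a metered policy with error at most $\epsilon$ under both meters. Let $b(x)$ be its probability of choosing $B=1$ after the reports $x$, and put $K=2^{-n}\sum_xb(x)N(x)$.

The mean return is $n/2+n\,\mathbb P(B=1)$, so the means under the two meters differ by $2K$. Both are within $\epsilon$ of the expert's mean. Hence $2K\le2\epsilon$.

Next, the function $f(g)=|g-n|-n/2$ is 1-Lipschitz and satisfies $f(G)=(2B-1)N$. Its expectation is $\mathbb E|N|$ for the expert and $2K$ for the imitator under $\mathfrak m_1$. Hence $2K\ge\mathbb E|N|-\epsilon$.

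Combining the two bounds with Eq. (5) gives $3\epsilon\ge\sqrt{n/8}\ge\sqrt{H/32}$. Thus $\epsilon\ge\sqrt H/17$. ∎

**Proof of Theorem 3.** Let $\pi^E$ maximize $\mathbb E^\pi[u(G)]$ over $\Pi^{\rm NM}$, with value $u^*$. Consider the following zero-sum game with payoff $\mathbb E[u(G)]$.

- The columns are the deterministic meters whose readings are multiples of $\theta$ within $2\theta$ of $G_h$.
- The rows are the deterministic metered policies defined on the multiples of $\theta$ in $[-2\theta,H+2\theta]$.

Both sets are finite.

Any mixture of columns is equivalent to a meter in $\mathfrak M_{2\theta}$. Its kernel draws the next reading from the mixture conditioned on the columns consistent with the full history, and this kernel does not depend on the policy. By Theorem 1, some metered policy earns at least $u^*-2C_1\theta$ against this meter. Fixing its private randomness suitably gives a row that earns as much.

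By von Neumann's minimax theorem, one mixture of rows earns at least $u^*-2C_1\theta$ against every column. Let $\widehat\pi$ round each reading to the nearest multiple of $\theta$ and play this mixture. Any meter in $\mathfrak M_\theta$ becomes a column once its randomness is fixed and its readings are rounded. The guarantee therefore holds for all of $\mathfrak M_\theta$. ∎
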